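# Recovery of Distributions via Moments and Quantile Moments: A Cube-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract:** A distribution function $F$ on $[0,1]$ has two moment sequences, its own and that of its quantile function. We ask how closely finitely many exact terms of both determine $F$ among all distributions on $[0,1]$. Suppose $F$ has Hölder smoothness $s>1$ and a density bounded away from zero. Then $m$ terms of either sequence alone leave a uniform uncertainty of order $1/m$. With $m$ terms of one and $k$ of the other, $2\le k\le m$, the worst-case uncertainty has the exact order $\min\{1/m,(m^{2s}k)^{-1/3}\}$. With $m$ moments and two quantile moments we find the exact pointwise asymptotics for every $F\in C^3$ with positive density. With $n$ terms of each, the uncertainty decays exponentially at any interior point where $F$ is analytic and increases at a positive rate. For a sample of size $N$ and $s\ge5/2$, every distribution matching $N^{1/4+\xi}$ empirical terms of each sequence, $\xi>0$, is within $o_P(N^{-1/2})$ of the empirical one. The exponent $1/4$ cannot be lowered.

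*AMS subject classifications:* Primary 44A60, 62G05; secondary 41A10, 62G30.

*Keywords and phrases:* Hausdorff moment problem, quantile function, L-moments, Chebyshev–Markov–Stieltjes inequality, uniform rate of convergence.

**Contents**

1. Introduction
2. Notation and Assumptions
3. Asymptotic Properties of $D_{m,k}$
4. Applications and Examples

## 1. Introduction

The truncated Hausdorff moment problem asks for the cumulative distribution functions (cdfs) $F$ on $[0,1]$ with given moments $\mu_j(F)=\int t^j\,dF(t)$, $j\le m$. The quantile function $Q$ of $F$ is again a cdf on $[0,1]$. Its moments, the *quantile moments* of $F$, are
$$\nu_j(F)=\int y^j\,dQ(y)=\int_0^1F(x)^j\,dx .$$
Mnatsakanov and Hakobyan [17] apply one inversion formula to both sequences, recovering $F$ from the first and $Q$ from the second. Since $1-\nu_j$ is the expected maximum of $j$ observations, $\nu_1,\dots,\nu_k$ carry the same information as the first $k$ L-moments of Hosking [6]. In particular $\nu_1=1-\mu_1$, and $2(\nu_1-\nu_2)$ is Gini's mean difference.

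Each complete sequence determines the other, but in general finite segments do not. This leads to two questions:

(i) How far from $F$ can a cdf be if it shares the first $m$ moments *and* the first $k$ quantile moments of $F$?

(ii) How many empirical terms of the two sequences force every matching cdf to behave like the empirical cdf?

For one sequence, question (i) is answered by the Chebyshev–Markov–Stieltjes inequalities; see Akhiezer [1] and Lindsay and Basak [13] for moments, and Mallows [14] for expected order statistics. Recent treatments of cdf bounds from moments include Zimmerman [23] and Megow *et al.* [15]. Wasserstein bounds of order $1/m$ are given by Kong and Valiant [11] and Musco *et al.* [19]. Smoothness of $F$ cannot improve the order $1/m$, because some solution has only $m+1$ atoms.

A separate line of work constructs particular approximants under smoothness assumptions, as in Mnatsakanov [16] and [17]. Such approximants can converge faster than $1/m$ when enough smoothness is known beforehand, but the moments alone cannot confirm their accuracy.

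The closest work combining the two kinds of data concerns extremal laws. Plackett [20], Moriguti [18] and Hartley and David [5] bound expected order statistics in terms of the variance. The cases of equality characterize special distributions, such as the uniform; see also Too and Lin [22]. A related positivity argument identifies algebraic shapes from planar moments (Lasserre and Putinar [12]). Our starting identity (3.1) is a version of these arguments. To our knowledge, the size of the joint solution set for a general smooth $F$ has not been studied.

We show that the joint data break the $1/m$ barrier, with no regularity assumed of the competing cdf. For example, if the density is positive and Lipschitz, $n$ terms of each sequence determine $F$ to within $O(n^{-5/3})$, and this order is sharp. The cube root has a simple source. For $F$ of smoothness $s$ and $k\le m$, the data bound $\int(G-F)^2$ over each window of length $1/k$ by a multiple of $m^{-2s}/k$. A gap of height $d$ between the two monotone graphs contributes a multiple of $d^3$ to this integral. The lower bound is harder, since the quantile moments are nonlinear in $G$ and must be matched exactly.

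Section 2 fixes the notation. In Section 3, Theorems 3.1 and 3.2 give the sharp rate, Theorem 3.3 gives the exact constant for $k=2$, and Theorem 3.4 treats locally analytic cdfs. Section 4 answers question (ii) and contains examples. The data are exact throughout, and numerical stability is not considered.

## 2. Notation and Assumptions

Let $\mathbb F$ be the set of cdfs of probability measures on $[0,1]$, viewed as functions on $[0,1]$. Unmarked integrals are over $[0,1]$ with respect to $dx$. We write $\|\cdot\|$ for the supremum norm, $\|\cdot\|_p$ for the $L_p$-norm, $\mathcal P_n$ for the polynomials of degree at most $n$, and $\perp$ for orthogonality in $L_2$.

Write $G\sim_{m,k}F$ if $G,F\in\mathbb F$ share $\mu_1,\dots,\mu_m$ and $\nu_1,\dots,\nu_k$. Equivalently,
$$G-F\perp\mathcal P_{m-1}\quad\text{and}\quad\int\Psi(G)=\int\Psi(F)\ \text{ for all }\Psi\in\mathcal P_k. \tag{2.1}$$
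We study
$$D_{m,k}(F;x)=\sup_{G\sim_{m,k}F}|G(x)-F(x)|,\qquad D_{m,k}(F)=\sup_xD_{m,k}(F;x).$$
The case $k=1$ corresponds to moments alone, and $m=1$ to quantile moments alone.

Let $s>1$, $r=\lceil s\rceil$ and $\Lambda\ge2$. The class $\mathbb F_s(\Lambda)$ consists of those $F\in\mathbb F\cap C^{r-1}[0,1]$ with $F(0)=0$, density $f\ge1/\Lambda$, $\|F^{(j)}\|\le\Lambda$ for $1\le j<r$, and
$$|F^{(r-1)}(t)-F^{(r-1)}(x)|\le\Lambda|t-x|^{s-r+1}.$$
Unless stated otherwise, the positive constants $c,C$ depend only on $s$ and $\Lambda$.

Passing to the right-continuous quantile function is an involution of $\mathbb F$ that exchanges $\mu_j$ and $\nu_j$. If $F\in\mathbb F_s(\Lambda)$, then $Q\in\mathbb F_s(\Lambda')$ for some $\Lambda'(s,\Lambda)$. Since $F$ and $Q$ are both $\Lambda$-Lipschitz,
$$\Lambda^{-1}D_{m,k}(F)\le D_{k,m}(Q)\le\Lambda D_{m,k}(F). \tag{2.2}$$
By Carathéodory's theorem, some distribution with at most $m+1$ atoms has the same first $m$ moments as $F$. Hence, if no atom of $F$ exceeds $a$,
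$$D_{m,1}(F)\ge\tfrac12\big(\tfrac1{m+1}-a\big). \tag{2.3}$$

**Polynomial inequalities.** Put $x=(1-\cos\theta)/2$ and $\varphi=\sqrt{x(1-x)}$, so that $dx=\varphi\,d\theta$. Let $\langle g\rangle=\pi^{-1}\int_0^\pi g\,d\theta$. For $g\in\mathcal P_n$, $n\ge1$, the inequalities of Bernstein, Markov and Nikolskii (see DeVore and Lorentz [3]) give
$$\|\varphi g'\|\le n\|g\|,\quad\langle|\varphi g'|\rangle\le n\langle|g|\rangle,\quad\|g'\|\le2n^2\|g\|,\quad\|g\|\le Cn\langle|g|\rangle. \tag{2.4}$$

Fix a smooth even function $0\le\chi\le1$ that equals $1$ on $[0,1/2]$ and $0$ on $[1,\infty)$. Let $V_n$ multiply the $j$th cosine coefficient of $g$, as a function of $\theta$, by $\chi(j/n)$. Then $V_n$ maps into $\mathcal P_{n-1}$, fixes polynomials of degree at most $n/2$, and is symmetric with respect to $\langle\cdot\rangle$. Its convolution kernel is $O(n(1+n|\theta|)^{-a-2})$ on $[-\pi,\pi]$ for every $a\ge0$. Therefore
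$$|g(t)|\le(1+n|t-x|)^a\ \text{ for all }t\quad\Longrightarrow\quad|V_ng(x)|\le C_a. \tag{2.5}$$

**Legendre functions.** Let $P_j$ be the orthonormal Legendre polynomials on $[0,1]$. For $j\ge1$ put
$$\psi_j(x)=\frac{\sqrt{j(j+1)}}{\varphi(x)}\int_0^xP_j=-\frac{\varphi(x)P_j'(x)}{\sqrt{j(j+1)}} .$$
The $\psi_j$ form an orthonormal basis of $L_2$. The polynomial $\varphi\psi_j\in\mathcal P_{j+1}$ vanishes at $0$ and $1$ and is orthogonal to $\mathcal P_{j-2}$. For even $j$ it also vanishes at $1/2$. The classical estimates for Jacobi polynomials (Szegő [21], Section 7.32 and Theorem 8.21.13) give
$$|P_j|+|\psi_j|\le C\min\{\sqrt j,\varphi^{-1/2}\}, \tag{2.6}$$
$$\varphi\psi_j^2=\pi^{-1}\{1-\sin(2j+1)\theta\}+O(\min\{1,(j\varphi)^{-1}\}). \tag{2.7}$$
Consequently, for $g\in\mathcal P_n$ and $1\le n\le j$,
$$\Big|\int g\psi_j^2-\langle g\rangle\Big|\le C\sqrt{n/j}\,\langle|g|\rangle. \tag{2.8}$$
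To see this, integrate the sine term of (2.7) by parts, split the remainder at $\varphi=(nj)^{-1/2}$, and use (2.4).

## 3. Asymptotic Properties of $D_{m,k}$

Let $G\sim_{m,k}F$ and $h=G-F$. For all $q\in\mathcal P_{k-1}$ and $p\in\mathcal P_{m-1}$,
$$\int_0^1\!\!\int_{F(x)}^{G(x)}(G(x)-y)\,q'(y)\,dy\,dx=\int(p-q\circ F)\,h. \tag{3.1}$$
Indeed, if $\Psi'=q$, the inner integral equals $\Psi(G)-\Psi(F)-q(F)h$, and (2.1) applies. The inner integral is nonnegative when $q'\ge0$.

We state the upper bound for a perturbation of a smooth cdf, so that it also covers empirical cdfs.

**Theorem 3.1.** *Let $2\le k\le m$, $F_0\in\mathbb F_s(\Lambda)$, and $F=F_0+u\in\mathbb F$ with $F(0)=0$. Suppose that for some $0\le\delta\le1/(2\Lambda m)$,*
$$|u(t)-u(x)|\le\delta(1+m|t-x|),\qquad t,x\in[0,1]. \tag{3.2}$$
*Then, with $\varepsilon=m^{-s}+\delta$,*
$$D_{m,k}(F)\le C\min\{1/m,\ (\varepsilon^2/k)^{1/3}\}.$$

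*Proof.* We may assume that $m$ is large. Let $G\sim_{m,k}F$ and $h=G-F$. By (3.2), for $x\le t$,
$$(t-x)/(2\Lambda)-\delta\le F(t)-F(x)\le2\Lambda(t-x)+\delta. \tag{3.3}$$
For odd $l$ and $R\ge2$ put
$$K(z)=\Big(\frac{T_l(z/R)}{lz/R}\Big)^2\in\mathcal P_{2l-2},$$
where $T_l(w)=\pm\sin(l\arcsin w)$ is the Chebyshev polynomial. We have $K(0)=1$, $0\le K\le1$ on $[-R,R]$, and $K(z)\ge1/2$ for $|z|\le R/(2l)$. Bernstein's inequality and Leibniz's rule give
$$|K^{(j)}(z)|\le C_{j,R}\,l^j(1+l|z|)^{-2},\qquad|z|\le R/2. \tag{3.4}$$

*Step 1: the classical bound.* The Chebyshev–Markov–Stieltjes inequality [1, 13] states that $|h(x)|\le\int P^2\,dF$ whenever $|P(x)|=1$ and $2\deg P\le m$. Take $P^2=K(\cdot-x)$, with $R=2$ and the largest admissible $l$. By (3.3) and (3.4),
$$\|h\|\le C/m. \tag{3.5}$$
This step uses only the ordinary moments.

*Step 2: approximation of $q\circ F$.* From now on $l$ is the largest odd integer not exceeding $\max\{1,k/8\}$, and $R$ is a large constant. Thus $k/24\le l\le k/2$ and $2l\le m/4$. Fix $x_0\in[0,1]$ and put
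$$y_0=F(x_0),\qquad q(y)=\int_0^{y-y_0}K,\qquad w(x)=(1+l|x-x_0|)^{-2}.$$
We claim that $p=V_m(q\circ F)$ satisfies
$$|p-q\circ F|\le C\varepsilon w. \tag{3.6}$$

Fix $x$, write $\tau=t-x$ and $r=\lceil s\rceil$, and set
$$a(t)=F(x)+F_0'(x)\tau,\qquad e(t)=\sum_{2\le j<r}F_0^{(j)}(x)\tau^j/j!\,.$$
Then $|e(t)|\le C\tau^2$ and $|F(t)-a(t)-e(t)|\le C\varepsilon(1+m|\tau|)^r$.

Any $y$ in the convex hull of $F(t)$, $a(t)$ and $a(t)+e(t)$ satisfies $|y-F(x)|\le C(|\tau|+1/m)$. Hence $|y-y_0|\le R/2$, and by (3.3),
$$1+l|x-x_0|\le C(1+l|F(x)-y_0|)\le C(1+l|y-y_0|)(1+m|\tau|).$$
So (3.4) gives $|q^{(j)}(y)|\le Cl^{j-1}w(x)(1+m|\tau|)^2$ for $1\le j\le r$.

The polynomial
$$g_x(t)=\sum_{j<r}q^{(j)}(a(t))\,e(t)^j/j!$$
has degree at most $2l+r^2\le m/2$, and $g_x(x)=q(F(x))$. By Taylor's formula,
$$\begin{aligned}|q(F(t))-g_x(t)|&\le Cw(x)(1+m|\tau|)^2\{\varepsilon(1+m|\tau|)^r+l^{r-1}\tau^{2r}\}\\&\le C\varepsilon w(x)(1+m|\tau|)^{2r+2},\end{aligned}$$
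where we used $l^{r-1}m^{-2r}\le\varepsilon$. Since $V_mg_x=g_x$, (2.5) proves (3.6).

*Step 3: a local $L_2$-bound.* Let $I(x_0)=\{x\in[0,1]:|x-x_0|\le1/l\}$ and $H=\sup_{x_0}\int_{I(x_0)}h^2$. If $x\in I(x_0)$ and $y$ lies between $F(x)$ and $G(x)$, then $|y-y_0|\le R/(2l)$ by (3.3) and (3.5). So the left side of (3.1) is at least $\frac14\int_{I(x_0)}h^2$.

By (3.6), and the Cauchy–Schwarz inequality on intervals of length $1/l$, the right side is at most
$$C\varepsilon\int w|h|\le C\varepsilon(H/l)^{1/2}.$$
Taking the supremum over $x_0$ gives $H\le C\varepsilon^2/k$.

*Step 4: the uniform bound.* Suppose $h(x)=d>0$. If $d\le4\delta$, then $d\le C(\varepsilon^2/k)^{1/3}$, because $\varepsilon k\le2$. Otherwise $d\le1-F(x)$ and (3.3) give $1-x\ge cd$. By the monotonicity of $G$,
$$h(t)\ge d-2\Lambda(t-x)-\delta\ge d/2$$
on an interval $[x,x+cd]$. By (3.5) we may take this interval inside $I(x)$. Hence $cd^3\le H$. If $h(x)<0$, argue to the left of $x$. ∎

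**Remark 3.1.** Step 1, (2.2) and (2.3) show that $D_{m,1}(F)$ and $D_{1,m}(F)$ are both of exact order $1/m$ for every $F\in\mathbb F_s(\Lambda)$.

For the lower bounds we work near the uniform cdf. Write $x+v$ for the function $x\mapsto x+v(x)$. For $G=x+v\in\mathbb F$ and a polynomial $W=\Psi''$, put
$$\mathcal E_v(W)=2\int\{\Psi(x+v)-\Psi(x)-\Psi'(x)v\}.$$
For $k\le m$, (2.1) shows that
$$v-u\perp\mathcal P_{m-1}\ \text{ and }\ \mathcal E_v=\mathcal E_u\text{ on }\mathcal P_{k-2}\quad\Longrightarrow\quad x+v\sim_{m,k}x+u. \tag{3.7}$$

Taylor's formula gives
$$\mathcal E_v(W)-\int Wv^2=\int_0^1\!\!\int_x^{G(x)}(G(x)-y)^2W'(y)\,dy\,dx .$$
If $y$ lies between $x$ and $G(x)$, then $|G(x)-y|\le|v(y)|$ by monotonicity. Also $|x-y|\le|v(x)|\le\|v\|$, and $|x-y|\le2|v(y)|$ when $v$ is smooth with $\|v'\|\le1/2$. By Fubini's theorem,
$$\Big|\mathcal E_v(W)-\int Wv^2\Big|\le\begin{cases}2\|v\|\int|W'|v^2&\text{always},\\[2pt]4\int|W'||v|^3&\text{if }\|v'\|\le1/2.\end{cases} \tag{3.8}$$

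Now let $r\ge0$ be any fixed integer. For $W\in\mathcal P_{k-2}$ put $g_W=W\varphi^{4r+2}\in\mathcal P_{k+4r}$ and $|W|_r=\langle|g_W|\rangle$. With constants depending only on $r$,
$$\int|W'|\varphi^{4r+2}\le Ck|W|_r,\qquad\|W'\varphi^{4r+4}\|\le Ck^2|W|_r. \tag{3.9}$$
Both follow from (2.4) and the identity $W'\varphi^{4r+2}=g_W'-(2r+1)(1-2x)g_W/\varphi^2$. For the first, bound $\int|g_W|\varphi^{-1}d\theta$ by splitting at $\varphi=1/k$. Near the endpoints use $|g_W|\le C\varphi k^2|W|_r$, which holds because $g_W$ vanishes at $0$ and $1$.

The next lemma trades a small amount of $\int u^2$, spread over the whole interval, for one spike, while keeping all the data.

**Lemma 3.1.** *Let $\kappa=3/2$ if $r=0$ and $\kappa=1$ if $r\ge1$. There are $\eta,c>0$, depending only on $r$, with the following property. Let $2\le k\le m\le L$, $0<\varepsilon\le\eta L^{-\kappa}$ and $x+u\in\mathbb F$. Let $u_0\in\mathcal P_{L+1}$ vanish at $0$ and $1$, with $\|u_0'\|\le1/4$ and $u-u_0\perp\mathcal P_{m-1}$. Suppose that for all $W\in\mathcal P_{k-2}$,*
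$$\Big|\mathcal E_u(W)-\int Wu_0^2-\varepsilon^2\langle g_W\rangle\Big|+\int|W'||u_0|^3\le\eta\varepsilon^2|W|_r. \tag{3.10}$$
*Then there is a polynomial $v$ with $\|v'\|\le1/2$ and $x+v\sim_{m,k}x+u$ such that*
$$v(\tfrac12)-u_0(\tfrac12)\ge c\min\{1/L,\ (\varepsilon^2/k)^{1/3}\}.$$

*Proof.* We shall choose a small $\beta\in(0,1)$, then a large integer $A$, and then a small $\eta$. The constants $C$ below depend only on $r$. Put
$$M=2AL,\qquad J=A\big\lceil\max\{L,(k/\varepsilon^2)^{1/3}\}\big\rceil,\qquad n=2(k+4r),$$
and define
$$\omega=\varepsilon\varphi^{2r+1}\psi_M,\qquad\Theta=\sum_{J<j\le2J}\psi_j(\tfrac12)\psi_j,\qquad\sigma=c_0J^{-2}\varphi^{2r+3}\Theta .$$
By (2.7), $\int\Theta^2=\Theta(1/2)$ is of exact order $J$. By (2.6) and $(\varphi\psi_j)'=\sqrt{j(j+1)}P_j$, we can fix $c_0=c_0(r)\in(0,1]$ so that
$$\|\sigma'\|\le1/8,\qquad\|\sigma\|\le C/J,\qquad\sigma(\tfrac12)\ge c/J .$$

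For $b\in\mathcal B=\{b\in\mathcal P_{n-1}:\|b\|\le\beta\}$ put
$$z_b=(1+b)\omega+\sigma,\qquad v_b=u_0+z_b.$$
For large $A$ we have $z_b\perp\mathcal P_{2L}$, since $\varphi\psi_j\perp\mathcal P_{j-2}$. By (2.4) and (2.6),
$$\|((1+b)\omega)'\|\le C\varepsilon M^\kappa\le C\eta A^{3/2}\le1/8$$
for small $\eta$. Hence $\|v_b'\|\le1/2$, $x+v_b\in\mathbb F$ and $v_b-u\perp\mathcal P_{m-1}$. Since $M$ is even, $v_b(1/2)-u_0(1/2)=\sigma(1/2)$. By (3.7), it remains to find $b\in\mathcal B$ with $\mathcal E_{v_b}=\mathcal E_u$ on $\mathcal P_{k-2}$.

Let $W\in\mathcal P_{k-2}$ with $|W|_r=1$. As $Wu_0\in\mathcal P_{2L}$, we have $\int Wv_b^2=\int Wu_0^2+\int Wz_b^2$. By (2.8),
$$\int W(1+b)^2\omega^2=\varepsilon^2\{\langle g_W\rangle+2\langle bg_W\rangle+O(\beta^2+A^{-1/2})\}.$$
Next, $\int|W|\omega^2\le C\varepsilon^2$ by (2.6), and by (2.4),
$$\int|W|\sigma^2\le\|g_W\|J^{-4}\int\Theta^2\le CkJ^{-3}\le CA^{-3}\varepsilon^2.$$
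By the Cauchy–Schwarz inequality, the terms of $\int Wz_b^2$ containing $\sigma$ are therefore $O(A^{-3/2}\varepsilon^2)$.

For the cubic terms, (2.6) gives $|\omega|^3\le C\varepsilon^3M^{\kappa-1}\varphi^{4r+2}$. Hence, by (3.9),
$$\int|W'||\omega|^3\le C\varepsilon^3M^{\kappa-1}k\le C\eta A^{1/2}\varepsilon^2,\qquad\int|W'||\sigma|^3\le Ck^2J^{-4}\le CA^{-3}\varepsilon^2 .$$
Combine these estimates with (3.8) and (3.10). They show that the linear functional
$$\Delta_b(W)=\mathcal E_{v_b}(W)-\mathcal E_u(W)-2\varepsilon^2\langle bg_W\rangle$$
satisfies, for all $b\in\mathcal B$ and $W\in\mathcal P_{k-2}$,
$$|\Delta_b(W)|\le C(\beta^2+A^{-1/2}+\eta A^{1/2})\,\varepsilon^2|W|_r. \tag{3.11}$$

Let $C_0$ be the constant in (2.5) for $a=0$. Choose $\beta$, $A$ and $\eta$, in this order, so that the right side of (3.11) is at most $2\beta\varepsilon^2|W|_r/C_0$. By the Hahn–Banach theorem there is a function $b_0$ with $\|b_0\|\le\beta/C_0$ and $-\Delta_b(W)=2\varepsilon^2\langle b_0g_W\rangle$ for all $W$. Then $V_nb_0\in\mathcal B$, and $\langle(V_nb_0)g_W\rangle=\langle b_0g_W\rangle$ because $\deg g_W\le n/2$.

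Thus the sets
$$\mathcal T(b)=\{\tilde b\in\mathcal B:\ 2\varepsilon^2\langle\tilde bg_W\rangle=-\Delta_b(W)\text{ for all }W\in\mathcal P_{k-2}\}$$
are nonempty. They are convex, the graph of $\mathcal T$ is closed, and $\mathcal B$ is compact, convex and finite-dimensional. Kakutani's theorem [9] gives $b\in\mathcal T(b)$, which says that $\mathcal E_{v_b}=\mathcal E_u$ on $\mathcal P_{k-2}$. ∎

We can now answer question (i).

**Theorem 3.2.** *Let $s>1$ and $\Lambda\ge2$. For $2\le k\le m$ put*
$$\rho_s(m,k)=\rho_s(k,m)=\min\{1/m,\ (m^{2s}k)^{-1/3}\}.$$
*Then for all $m,k\ge2$,*
$$c\,\rho_s(m,k)\le\sup_{F\in\mathbb F_s(\Lambda)}D_{m,k}(F)\le C\rho_s(m,k).$$
*The same bounds hold for the uniform distance between the quantile functions.*

*Proof.* The upper bound follows from Theorem 3.1 with $\delta=0$, applied to $F$ if $k\le m$, and to $Q$ through (2.2) if $k>m$.

For the lower bound, first let $k\le m$. Take $r=\lceil s\rceil$ and
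$$u=\varepsilon\varphi^{2r+1}\psi_M,\qquad M=2Bm,\qquad\varepsilon=c_1m^{-s},$$
where the integer $B$ is large and then $c_1$ is small. We have $u\perp\mathcal P_{m-1}$ and $u(1/2)=0$.

For a polynomial $p$ and $i\ge1$,
$$(\varphi^{2i}p)'=\varphi^{2i-2}\{i(1-2x)p+\varphi^2p'\}.$$
Starting from $p=\varphi\psi_M$ and using (2.4), we get $\|u^{(j)}\|\le C\varepsilon M^j$ for $j\le r$. By interpolation, the Hölder norm of $u$ of order $s$ is at most $Cc_1B^s$. For small $c_1$, both $F=x+u$ and its inverse therefore belong to $\mathbb F_s(2)$.

By (2.6), (2.8), (3.8) and (3.9),
$$|\mathcal E_u(W)-\varepsilon^2\langle g_W\rangle|\le C(B^{-1/2}+\varepsilon k)\,\varepsilon^2|W|_r .$$
So Lemma 3.1 applies with $L=m$ and $u_0=0$, and gives $D_{m,k}(F;1/2)\ge c\rho_s(m,k)$.

For $k>m$, construct this example with $m$ and $k$ exchanged and take its inverse. The statement on quantile functions follows from (2.2). ∎

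**Remark 3.2.** For $m=k=n$ the rate is $n^{-(2s+1)/3}$, which beats $1/n$ for every $s>1$. A fixed number $k\ge2$ of quantile moments improves the worst-case order exactly when $s>3/2$. The hypotheses of Theorem 4.3 in [17] correspond to $s=2$.

For $k=2$ we can describe each individual smooth cdf, including the constant. Let $S_m$ be the orthogonal projection of $L_2$ onto $\mathcal P_{m-1}$, and let $E_m=\|F-S_mF\|_2$. By Pythagoras' theorem, a cdf $G$ satisfies $G\sim_{m,2}F$ if and only if
$$G-S_mF\perp\mathcal P_{m-1}\quad\text{and}\quad\|G-S_mF\|_2=E_m. \tag{3.12}$$
This is a hypercircle in the sense of Golomb and Weinberger [4]. We have to find how far a monotone function on it can deviate at one point.

**Theorem 3.3.** *Let $F\in\mathbb F\cap C^3[0,1]$, with $F(0)=0$ and $f>0$ on $[0,1]$. For every $x\in(0,1)$,*
$$D_{m,2}(F;x)=(1+o(1))\,\{3f(x)E_m^2\}^{1/3},\qquad m\to\infty .$$

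*Proof.* If some $E_m$ vanishes, both sides vanish from then on. So assume $E_m>0$ for all $m$, and put $S=S_mF$ and $d_m=E_m^{2/3}$.

By Jackson's theorem [3], the best uniform approximants $p_m\in\mathcal P_{m-1}$ satisfy $\|F-p_m\|=o(m^{-3})$. Thus $d_m=o(m^{-2})$. Markov's inequality, applied to dyadic differences, gives $\|f-p_m'\|\to0$. Since $\sum_{j<m}P_j^2\le m^2$,
$$\|S_mg\|\le m\|g\|_2,\qquad\|S_mg\|\le m^2\|g\|_1. \tag{3.13}$$
Hence $\|(S-p_m)'\|\le2m^3\|F-p_m\|_2\to0$, and $S'\to f$ uniformly. The function $F-S$ thus has $L_2$-norm $E_m$ and Lipschitz constant $o(1)$. It follows that $\|F-S\|=o(d_m)$.

*Upper bound.* Let $a>f(x)$. There is $\tau>0$ such that $S'\le a$ on $[x-\tau,x+\tau]\subset[0,1]$ for large $m$. If $G\sim_{m,2}F$ and $|G(x)-S(x)|=d$, then monotonicity and (3.12) give
$$E_m^2\ge\int_0^\tau(d-at)_+^2\,dt.$$
For large $m$ this forces $d\le a\tau$, and then $d^3\le3aE_m^2$. Let $a\downarrow f(x)$.

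*Lower bound.* Let $0<a<f(x)$, $a_0=\frac12\min f$ and $\eta>0$. For $d$ of order $d_m$ put
$$\sigma_d(t)=(d-a(t-x))_+\mathbf 1_{\{t\ge x\}}+(\eta d-a_0t)_+-(\eta d-a_0(1-t))_+ .$$
For large $m$ the three terms have disjoint supports, so that
$$\|\sigma_d\|_2^2=\lambda d^3,\qquad\lambda=\frac1{3a}+\frac{2\eta^3}{3a_0}.$$
Since $\|\sigma_d\|_1=O(d^2)$ and $d=o(m^{-2})$, (3.13) and Markov's inequality give
$$\|S_m\sigma_d\|=o(d),\qquad\|(S_m\sigma_d)'\|=o(1),\qquad\|S_m\sigma_d\|_2^2=o(d^3).$$
By continuity we can choose $d=(1+o(1))\lambda^{-1/3}d_m$ with $\|\sigma_d-S_m\sigma_d\|_2=E_m$.

Set $G=S+\sigma_d-S_m\sigma_d$ on $[0,1)$ and $G(1)=1$. For large $m$ this function is increasing and right-continuous, with $G(0)=\eta d+o(d)$ and $G(1-)=1-\eta d+o(d)$. So $G\in\mathbb F$, and (3.12) holds. Finally, $G(x)-F(x)=d+o(d)$. Let $\eta\downarrow0$ and $a\uparrow f(x)$. ∎

By Bernstein's theorem, $E_m$ decays geometrically only if $F$ is analytic on all of $[0,1]$. So in the setting of Theorem 3.3, one singularity prevents exponential accuracy at every interior point. With many quantile moments, local analyticity is enough.

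**Theorem 3.4.** *Let $F\in\mathbb F$ be real-analytic in a neighbourhood of $x_0\in(0,1)$, with $F'(x_0)>0$, and arbitrary elsewhere. Then*
$$D_{n,n}(F;x_0)\le Ce^{-cn},$$
*where $c,C>0$ depend on $F$ and $x_0$.*

*Proof.* Take a closed interval $I\subset(0,1)$, centred at $x_0$, near which $F$ is analytic with $F'>0$. Let $[\theta_1,\theta_2]$ be the corresponding range of $\theta$. Write $\Phi(\theta)=F(x(\theta))$ and $y_0=F(x_0)$.

Choose $b,c_1>0$ so small that $\Phi$ is analytic on the rectangle $[\theta_1,\theta_2]+i[0,b]$, and $|1-(\Phi-y_0)^2|$ is at most $e^{-c_1}$ on its vertical sides and at most $2$ on its top. Let $l=\lfloor n\min\{1/5,b/2\}\rfloor$ and
$$q(y)=\int_0^{y-y_0}(1-z^2)^l\,dz.$$
Then $q'\ge0$ on $[0,1]$, and $q\in\mathcal P_{n-1}$ for large $n$.

Let $g$ equal $q\circ F$ on $I$, continued by constants on both sides. Then $\|g-q\circ F\|\le e^{-c_1l}$. After integration by parts, the $j$th cosine coefficient of $g$ is bounded by
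$$\frac1j\Big|\int_{\theta_1}^{\theta_2}\big(1-(\Phi-y_0)^2\big)^l\Phi'e^{ij\theta}\,d\theta\Big|\le\frac Cj\big(e^{-c_1l}+2^le^{-bj}\big),$$
where we moved the contour to the other three sides of the rectangle. For $j\ge n$ this is at most $Ce^{-cn}/j$. By Parseval's identity, some $p\in\mathcal P_{n-1}$ satisfies $\|p-q\circ F\|_1\le Ce^{-cn}$. So the left side of (3.1) is at most $Ce^{-cn}$ for every $G\sim_{n,n}F$.

Put $d=\min\{|G(x_0)-F(x_0)|,1/n\}$. By monotonicity, $|G-F|\ge d/2$ on an interval of length $cd$ on one side of $x_0$. For large $n$ we have $q'\ge1/2$ within $O(1/n)$ of $y_0$. The left side of (3.1) is therefore at least $cd^3$. Thus $d\le Ce^{-cn/3}$, which is less than $1/n$ for large $n$. ∎

## 4. Applications and Examples

**Direct model.** Let $\hat F_N$ be the empirical cdf of $N$ independent observations from $F$. Its quantile moments are the weighted sums of spacings used in [17]:
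$$\nu_j(\hat F_N)=\sum_{i=1}^{N+1}\big(X_{(i)}-X_{(i-1)}\big)\Big(\frac{i-1}N\Big)^j,\qquad X_{(0)}=0,\quad X_{(N+1)}=1 .$$

**Theorem 4.1.** *Let $n=\lfloor N^\gamma\rfloor$, where $0<\gamma<1$.*

(i) *If $F\in\mathbb F_s(\Lambda)$, $s>1$, then*
$$D_{n,n}(\hat F_N)=O_P\Big(n^{-(2s+1)/3}+\Big(\frac{\log N}{Nn^2}\Big)^{1/3}\Big).$$

(ii) *If $F$ is uniform and $\gamma<1/4$, then for every $\xi>0$, with probability tending to one,*
$$D_{n,n}(\hat F_N)\ge N^{-\xi}(Nn^2)^{-1/3}.$$

*Proof.* (i) Apply Bernstein's exponential inequality and a union bound over a grid of mesh $1/N$. With probability tending to one, all increments of $\hat F_N-F$ over intervals of length at most $1/n$ are bounded by $\delta=C\sqrt{\log N/(Nn)}$. Then (3.2) holds with $m=n$. Since $n\delta\to0$, Theorem 3.1 applies.

(ii) Fix $\gamma<\gamma'<1/4$. We verify the hypotheses of Lemma 3.1 with
$$r=0,\qquad k=m=n,\qquad L=\lfloor N^{\gamma'}\rfloor,\qquad\varepsilon^2=\frac1{N(L+1)},\qquad u=\hat F_N-x.$$
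Note that $\varepsilon L^{3/2}\to0$.

Put $a=u/\varphi$. Let $U$ be the orthogonal projection onto the span of $\psi_1,\dots,\psi_L$, and set $u_0=\varphi Ua$. This span equals $\varphi\mathcal P_{L-1}$, so $u-u_0\perp\mathcal P_{L-1}$. Integration by parts gives
$$\int a\psi_j=\frac{\hat c_j}{\sqrt{j(j+1)}},\qquad\hat c_j=\frac1N\sum_iP_j(X_i).$$
The $\hat c_j$ are centred and uncorrelated, with variance $1/N$. Hence $u_0'=\sum_{j\le L}\hat c_jP_j$ satisfies $\|u_0'\|=O_P(L^{3/2}N^{-1/2})=o_P(1)$. It remains to check (3.10).

*Gaussian approximation.* By Komlós, Major and Tusnády [10], on a suitable probability space there are Brownian bridges $B_N$ with $\|u-B_N/\sqrt N\|=O_P(\log N/N)$. Put $z=B_N/(\sqrt N\varphi)$. Integrate this bound over $[1/N,1-1/N]$, and use $\mathbf Ea(x)^2=\mathbf Ez(x)^2=1/N$ elsewhere. This gives
$$\|a-z\|_2=O_P(N^{-1}\log^{3/2}N). \tag{4.1}$$
The coefficients of $z$ in the basis $\psi_j$ are $\zeta_j/\sqrt{Nj(j+1)}$, with independent standard normal $\zeta_j$ (Anderson and Darling [2]).

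Define $Z_a(g)=\int g\{a^2-(Ua)^2\}$, so that $\int W(u^2-u_0^2)=Z_a(g_W)$. Let $g\in\mathcal P_k$. Since $\int g\psi_i\psi_j=0$ for $|i-j|>k$, the value $Z_a(g)$ depends only on the coefficients of $a$ with index above $L-k$. The corresponding parts of $a$ and $z$ have $L_2$-norm $O_P(\varepsilon)$. By (2.4) and (4.1), uniformly in $g\in\mathcal P_k$,
$$|Z_a(g)-Z_z(g)|\le O_P(k\varepsilon N^{-1}\log^{3/2}N)\langle|g|\rangle=o_P(\varepsilon^2)\langle|g|\rangle. \tag{4.2}$$

*Mean and fluctuation.* By (2.8),
$$\mathbf EZ_z(g)=\frac1N\sum_{j>L}\frac{\int g\psi_j^2}{j(j+1)}=\varepsilon^2\langle g\rangle+o(\varepsilon^2)\langle|g|\rangle. \tag{4.3}$$
For $g\in\mathcal P_{2k}$ and large $N$, $Z_z(g)$ is a quadratic form in the $\zeta_j$ involving only pairs with $i,j>L/2$ and $|i-j|\le2k$. Parseval's identity and (2.6) give
$$\operatorname{Var}Z_z(g)\le\frac C{N^2}\sum_{j>L/2}j^{-4}\int g^2\psi_j^2\le\frac{C\varepsilon^4}L\langle g^2\rangle .$$

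Let $\Gamma_t\in\mathcal P_{2k}$ be the symmetric kernel defined by $V_{2k}g(t)=\langle g\Gamma_t\rangle$. It satisfies $\langle\Gamma_t^2\rangle\le Ck$. Put $Y(t)=Z_z(\Gamma_t)-\mathbf EZ_z(\Gamma_t)$. Then $Y\in\mathcal P_{2k}$, and
$$Z_z(g)-\mathbf EZ_z(g)=\langle gY\rangle\quad\text{for }g\in\mathcal P_k.$$
For Gaussian quadratic forms, every $L_{2p}$-norm is bounded by a constant $C_p$ times the $L_2$-norm (Janson [8], Chapter 5). Applying the last inequality in (2.4) to $Y^{2p}$, we obtain
$$\mathbf E\|Y\|^{2p}\le C_p\,k\,(\varepsilon^4k/L)^p=o(\varepsilon^{4p})$$
for a sufficiently large integer $p$. So $\|Y\|=o_P(\varepsilon^2)$. Together with (4.2) and (4.3), this shows that, uniformly in $W\in\mathcal P_{k-2}$,
$$\Big|\int W(u^2-u_0^2)-\varepsilon^2\langle g_W\rangle\Big|\le o_P(\varepsilon^2)|W|_0. \tag{4.4}$$

*Cubic terms.* Fix a small $\tau>0$. By Jaeschke [7], $\|a\|=O_P(\sqrt{\log\log N/N})$. Each $Uz(x)$ is centred normal with variance at most $1/N$, and $(Uz)^2\in\mathcal P_{2L}$. The argument used for $Y$ therefore gives $\|Uz\|=O_P(N^{-1/2+\tau})$. Also $\|U(a-z)\|\le CL\|a-z\|_2=o_P(N^{-1/2})$ by (2.6) and (4.1). Hence
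$$|u|+|u_0|\le\varphi\cdot O_P(N^{-1/2+\tau}). \tag{4.5}$$
By (3.8) and (3.9),
$$\Big|\mathcal E_u(W)-\int Wu^2\Big|+\int|W'||u_0|^3\le O_P(kN^{-3/2+3\tau})|W|_0=o_P(\varepsilon^2)|W|_0,$$
because $\gamma+\gamma'<1/2$. With (4.4), this proves that (3.10) holds with probability tending to one.

Lemma 3.1 now gives $x+v\sim_{n,n}\hat F_N$ with
$$v(\tfrac12)-u_0(\tfrac12)\ge cN^{-(1+\gamma+\gamma')/3}.$$
By (4.5), $u(1/2)-u_0(1/2)$ is of smaller order when $\tau$ is small. Taking $\gamma'$ close to $\gamma$ completes the proof. ∎

Theorem 4.1, (2.3) and Donsker's theorem give the answer to question (ii).

**Corollary 4.1.** *Let $n=\lfloor N^\gamma\rfloor$, $0<\gamma<1$, and let $F\in\mathbb F_s(\Lambda)$ with $s\ge5/2$.*

(i) *If $\gamma>1/4$, then $\sqrt N D_{n,n}(\hat F_N)\to0$ in probability. Hence, for any estimators $G_N\sim_{n,n}\hat F_N$, the process $\sqrt N(G_N-F)$ converges weakly to $B\circ F$, where $B$ is a Brownian bridge.*

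(ii) *If $\gamma<1/4$ and $F$ is uniform, then $\sqrt ND_{n,n}(\hat F_N)\to\infty$ in probability.*

(iii) *With ordinary moments alone, $\sqrt ND_{n,1}(\hat F_N)\to\infty$ almost surely for every $\gamma<1/2$.*

**Remark 4.1.** Parts (ii) and (iii) concern the worst matching cdf. A particular estimator that exploits known smoothness may need fewer moments. Part (ii) is proved only for the uniform law, which suffices to show that the exponent $1/4$ is optimal over the class.

**Discrete solutions.** The first $m$ moments can always be matched with $m+1$ atoms. This fails once Gini's mean difference is added. By (3.12), every $G\sim_{m,2}F$ satisfies $\|G-F\|_2\le2E_m$. If $f\ge1/\Lambda$ and $G$ is discrete with $a$ atoms, then $\|G-F\|_2^2\ge1/(12\Lambda^2(a+1)^2)$. Therefore
$$a+1\ge\frac1{4\sqrt3\,\Lambda E_m}.$$
For an analytic $F$ with positive density on $[0,1]$, a discrete solution, if one exists, needs exponentially many atoms.

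**Example 4.1.** The cdfs $x-x\ln x$ and $x^3-3x^3\ln x$ serve as test cases in [17]. Both have a singularity at the origin, and the first lies outside the scope of the uniform rate theorem there. Both are analytic with positive density on $(0,1)$. By Theorem 3.4, $n$ moments and $n$ quantile moments determine each of them with exponentially small error at every interior point.

**Example 4.2.** Let $F(x)=(e^x-1)/(e-1)$. Rodrigues' formula gives
$$E_m\sim\frac{\sqrt e}{e-1}\cdot\frac{\sqrt{2m+1}\;m!}{(2m+1)!}.$$
For $m=10$ and $x=1/2$, the asymptotic expression in Theorem 3.3 is about $7\times10^{-9}$. Without the single extra number $\nu_2$, the uniform uncertainty is at least $1/22$ by (2.3).

## References

[1] Akhiezer, N. I. (1965). *The Classical Moment Problem and Some Related Questions in Analysis.* Oliver & Boyd, Edinburgh.

[2] Anderson, T. W. and Darling, D. A. (1952). Asymptotic theory of certain "goodness of fit" criteria based on stochastic processes. *Ann. Math. Statist.* **23**, 193–212.

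[3] DeVore, R. A. and Lorentz, G. G. (1993). *Constructive Approximation.* Springer, Berlin.

[4] Golomb, M. and Weinberger, H. F. (1959). Optimal approximation and error bounds. In *On Numerical Approximation*, 117–190. Univ. of Wisconsin Press, Madison.

[5] Hartley, H. O. and David, H. A. (1954). Universal bounds for mean range and extreme observation. *Ann. Math. Statist.* **25**, 85–99.

[6] Hosking, J. R. M. (1990). L-moments: analysis and estimation of distributions using linear combinations of order statistics. *J. Roy. Statist. Soc. B* **52**, 105–124.

[7] Jaeschke, D. (1979). The asymptotic distribution of the supremum of the standardized empirical distribution function on subintervals. *Ann. Statist.* **7**, 108–115.

[8] Janson, S. (1997). *Gaussian Hilbert Spaces.* Cambridge Univ. Press.

[9] Kakutani, S. (1941). A generalization of Brouwer's fixed point theorem. *Duke Math. J.* **8**, 457–459.

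[10] Komlós, J., Major, P. and Tusnády, G. (1975). An approximation of partial sums of independent RV's, and the sample DF. I. *Z. Wahrsch. Verw. Gebiete* **32**, 111–131.

[11] Kong, W. and Valiant, G. (2017). Spectrum estimation from samples. *Ann. Statist.* **45**, 2218–2247.

[12] Lasserre, J.-B. and Putinar, M. (2014). Reconstruction of algebraic-exponential data from moments. arXiv:1401.6831.

[13] Lindsay, B. G. and Basak, P. (2000). Moments determine the tail of a distribution (but not much else). *Amer. Statist.* **54**, 248–251.

[14] Mallows, C. L. (1973). Bounds on distribution functions in terms of expectations of order-statistics. *Ann. Probab.* **1**, 297–303.

[15] Megow, N., Stein, C. and Verschae, J. (2026). Distributionally robust search: the power of information and the limits of moments. arXiv:2611.04559.

[16] Mnatsakanov, R. M. (2008). Hausdorff moment problem: reconstruction of distributions. *Statist. Probab. Lett.* **78**, 1612–1618.

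[17] Mnatsakanov, R. M. and Hakobyan, A. S. (2009). Recovery of distributions via moments. *IMS Collections*, 251–265.

[18] Moriguti, S. (1953). A modification of Schwarz's inequality with applications to distributions. *Ann. Math. Statist.* **24**, 107–113.

[19] Musco, C., Musco, C., Rosenblatt, L. and Singh, A. V. (2024). Sharper bounds for Chebyshev moment matching, with applications. arXiv:2408.12385.

[20] Plackett, R. L. (1947). Limits of the ratio of mean range to standard deviation. *Biometrika* **34**, 120–122.

[21] Szegő, G. (1975). *Orthogonal Polynomials*, 4th ed. Amer. Math. Soc., Providence.

[22] Too, Y. H. and Lin, G. D. (1989). Characterizations of uniform and exponential distributions. *Statist. Probab. Lett.* **7**, 357–359.

[23] Zimmerman, R. (2026). Primitive sequences for probability measures on compact intervals. arXiv:2605.07920.
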